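# Constant Predictions Are Not the Worst: Optimal Randomized Smoothness for Non-Clairvoyant Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Zomaya (2026) define smoothness by setting aside the instances whose prediction error admits a constant vector of predictions, which they regard as the worst case. We ask whether these instances really are the hardest under a given error bound $\eta$. For randomized preemptive scheduling on a single machine to minimize the total completion time, the answer is no for every $\eta>1$.

We determine the optimal asymptotic competitive ratio on both sides of their partition. It is $\rho_0(\eta)$, given by a one-variable minimization, when predictions can be constant. It is a strictly larger value $\rho(\eta)$, given by an explicit convex quadratic program, when predictions must be informative. One algorithm attains $\rho(\eta)$ for all $\eta$ without knowing the error. We show that $\rho(\eta)<\min\{\eta,2\}$ and $\rho(\eta)=2-(8+o(1))\eta^{-4}\ln^2\eta$. Thus predictions of bounded error always help a randomized scheduler, although they cannot help a deterministic one once $\eta>1+\sqrt3$.

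## 1 Introduction

A non-clairvoyant scheduler learns the size of a job only by finishing it. Job size predictions reduce this uncertainty, and smoothness describes how much of the benefit survives a prediction error $\eta$. Zhao and Zomaya (2026) measure smoothness only where the error is too small for all predictions to be equal. The other instances are assigned to robustness, because a constant vector distinguishes no two jobs. Their lower bounds follow the same intuition: apart from one tiny job, all jobs receive the same prediction.

*Under a given error bound, are constant predictions the hardest ones?* The known deterministic bounds suggest so. The following example shows that randomization changes the answer.

Let $\eta=\sqrt2$. With constant predictions, the best ratio for total completion time turns out to be $(1+\sqrt2)/2\approx1.207$. Now take two equally frequent types of jobs. The first has prediction $8\sqrt2$ and size $8$ or $16$, with equal probabilities. The second has prediction $9\sqrt2$ and size $9$ or $18$, with probabilities $2/3$ and $1/3$. Both types have mean $12$, and processing a job never raises its expected remaining size above $12$. The scheduler can tell the types apart but gains nothing from this. The optimum profits from the greater variety of sizes, and the ratio rises to $72/59\approx1.220$.

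We find the full extent of this effect at every error.

**Arbitrary predictions.** The best previous guarantee we know is $\min\{\eta,2\}$, from *Shortest Predicted Job Size First (SPJF)* (Ayalon and Cohen, 2026) and *Round-Robin (RR)* (Motwani et al., 1994). We prove that no randomized algorithm has smoothness below $\rho(\eta)$. We match this bound asymptotically, that is, as the largest job becomes negligible relative to the optimal cost. We also give a $(2-\Omega(\eta^{-4}))$-competitive algorithm that needs no such limit.

**Constant predictions.** Here the optimal ratio is $\rho_0(\eta)$, with or without the limit. It is strictly smaller than $\rho(\eta)$ for every $\eta>1$.

**Technical contributions.** The lower bound mixes distributions on which preemption is useless. The main difficulty is to show that no other distributions are harder, even when they span many scales and call for repeated preemption. We prove that every distribution of bounded spread is dominated, in the convex order, by a sum of scaled and thinned lower-bound distributions that preserves its Gittins cost.

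## 2 Preliminaries

Jobs $J_1,\dots,J_n$ are available at time zero on one machine, and preemption is free. Job $J_j$ has an unknown size $p_j^*>0$ and a known prediction $p_j>0$. The objective is $\sum_jC_j$. The error of an instance $I$ is $\eta(I)=\max_j\max\{p_j/p_j^*,\,p_j^*/p_j\}$. We write $p^*_{\max}$ for the largest size and $P(I)$ for the ratio of the largest size to the smallest. Throughout, $\eta>1$ is an error bound and $\mu=\eta^2$. Algorithms may be randomized, and the adversary is oblivious.

Let $d(i,j)$ be the processing that $J_i$ receives before $J_j$ completes, and let $N(t)=|\{j:p_j^*>t\}|$. Norms and inner products are those of $L^2(0,\infty)$. We use the standard identities

$$A(I)=\sum_jp_j^*+\sum_{i\ne j}d(i,j),\qquad Opt(I)=\frac12\|N\|^2+\frac12\sum_jp_j^*,\qquad \|N\|^2=\sum_{i,j}\min\{p_i^*,p_j^*\}.\tag{1}$$

For a random variable $X\ge0$, let $S_X(t)=\Pr[X>t]$ and $\pi_X(t)=\int_t^\infty S_X$. For independent $X$ and $Y$, we have $\mathbb E\min\{X,Y\}=\langle S_X,S_Y\rangle$. We call $X$ *unit NBUE* (new better than used in expectation) if $\mathbb EX=1$ and $\pi_X\le S_X$.

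### Related works

Motwani et al. (1994) showed that RR is $2$-competitive and that randomization cannot improve this without predictions. Purohit et al. (2018) introduced predictions to the problem. The trade-off between consistency and robustness has been studied most recently by Li et al. (2026) and by Benomar and Perchet (2026), who determine the deterministic frontier.

For multiplicative errors, Zhao and Zomaya (2026) proved deterministic lower bounds of $\eta$ for errors up to about $1.835$ and of $2$ for $\eta>1+\sqrt3$, with an upper bound of $\eta^2$. Ayalon and Cohen (2026) showed that SPJF is exactly $\eta$-competitive, even with weights, and is optimal among deterministic non-preemptive algorithms. Bridges (2026) gave the exact ratio of an arbitrary list when sizes lie in a bounded range. These are the closest works, and they leave the randomized preemptive ratio undetermined.

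Several of our tools are borrowed. The ranks and segments of a size distribution are due to Sevcik (1974) and are a case of the Gittins index (Gittins, 1979). Job sampling has been used by Im et al. (2021), Eliáš et al. (2024), and Benomar et al. (2025). Our lower bound extends the pairwise arguments for random sizes of Motwani et al. (1994) and Benomar and Perchet (2024). Comparing NBUE distributions with exponential ones is classical (Barlow and Proschan, 1975). Our proof of Theorem 4.3 sums concave pairwise delay bounds globally, an approach developed in general by Cosson et al. (2026).

## 3 Two smoothness curves

Zhao and Zomaya (2026) split the instances with imperfect predictions into

$$\mathcal I_r=\{I:\eta(I)>1,\ \eta(I)\ge\sqrt{P(I)}\},\qquad \mathcal I_s=\{I:1<\eta(I)<\sqrt{P(I)}\}.$$

A constant prediction vector with error $\eta(I)$ exists for $I\in\mathcal I_r$ but not for $I\in\mathcal I_s$. The smoothness $s_A(\eta)$ is the supremum of $\mathbb EA(I)/Opt(I)$ over $I\in\mathcal I_s$ with $\eta(I)\le\eta$.

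**Definition 3.1** (Asymptotic ratios). Let

$$s_A^\infty(\eta)=\lim_{B\to\infty}\sup\left\{\frac{\mathbb EA(I)}{Opt(I)}:I\in\mathcal I_s,\ \eta(I)\le\eta,\ Opt(I)\ge Bp^*_{\max}\right\}.$$

Define $r_A^\infty(\eta)$ in the same way with $\mathcal I_r$.

Clearly $s_A^\infty\le s_A$. The definition places no bound on $P(I)$. The deterministic lower bounds quoted above use $n\to\infty$ jobs of bounded size, so they also hold for $s_A^\infty$.

Next we define the hard distributions. For $a\in[1/\mu,1]$, put

$$\beta(a)=\begin{cases}\dfrac{1-a}{(\mu-1)a},&(\mu-1)a\le1,\\[2mm](1-a)e^{1-(\mu-1)a},&(\mu-1)a\ge1,\end{cases}\qquad S_a(t)=\begin{cases}1,&t<a,\\ \max\{(1-a)e^{a-t},\beta(a)\},&a\le t<\mu a,\\0,&t\ge\mu a.\end{cases}$$

Let $Z_a$ have survival function $S_a$. It lies in $[a,\mu a]$, so $\eta a$ predicts it with error at most $\eta$. When $(\mu-1)a\le1$, it takes only the endpoint values. Otherwise it also has an exponential part on $[a,\mu a-1]$.

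**Definition 3.2** (The two curves). With $\nu$ ranging over finitely supported probability measures on $[1/\mu,1]$, let

$$\frac1{\rho_0(\eta)}=\min_a\|S_a\|^2,\qquad \frac1{\rho(\eta)}=\inf_\nu\left\|\int S_a\,d\nu(a)\right\|^2.$$

**Example 3.1.** For $\eta=\sqrt2$, we have $\|(S_{2/3}+S_{3/4})/2\|^2=59/72$. This is the example of Section 1, scaled by $1/12$.

**Proposition 3.3.** *Every $Z_a$ is unit NBUE, and $\rho$ is continuous. Moreover:*

1. *$\rho_0(\eta)=(1+\eta)/2$ for $\eta\le(1+\sqrt5)/2$;*
2. *$\rho_0(\eta)<\rho(\eta)<\min\{\eta,2\}$ for every $\eta>1$;*
3. *both curves are $2-(8+o(1))\eta^{-4}\ln^2\eta$ as $\eta\to\infty$.*

## 4 Arbitrary predictions

This section shows that $\rho$ is the optimal asymptotic smoothness.

**Theorem 4.1.** *Every randomized algorithm $A$, even one that knows $\eta$, has $s_A(\eta)\ge s_A^\infty(\eta)\ge\rho(\eta)$.*

**Theorem 4.2.** *There is a randomized algorithm $A$, independent of $\eta$, with the following property. For every fixed $\eta>1$, uniformly over instances of error at most $\eta$,*

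$$\mathbb EA(I)\le(\rho(\eta)+o(1))\,Opt(I)\qquad\text{as }Opt(I)/p^*_{\max}\to\infty.$$

*In particular, $s_A^\infty(\eta)=\rho(\eta)$ for all $\eta>1$.*

**Theorem 4.3.** *Given $\eta$, there is a randomized algorithm that is $\left(2-\frac{\eta^2-1}{4\eta^6}\right)$-competitive on all instances of error at most $\eta$.*

The proofs are in Appendix B. We describe the constructions here.

For Theorem 4.1, the adversary draws $a$ from $\nu$ independently for each job, announces the prediction $\eta a$, and draws the size from $Z_a$. Every algorithm pays at least $1$ per pair of jobs in expectation, whereas the optimum pays $\|\int S_a\,d\nu\|^2$.

For Theorem 4.2, we need the segments of a finitely supported positive variable $X$. Write $S=S_X$ and $\tau_0=0$. Given $\tau_{g-1}<\max X$, let $\tau_g$ be the largest minimizer of

$$\frac{\int_{\tau_{g-1}}^{\tau}S}{S(\tau_{g-1})-S(\tau)}$$

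over support points $\tau>\tau_{g-1}$. The minimum value $r_g$ is the *rank* of the *segment* $(\tau_{g-1},\tau_g]$. Let $G$ be the number of segments.

The ranks increase strictly, since $r_{g+1}\le r_g$ would make $\tau_{g+1}$ a minimizer at step $g$. The formula gives $r_1\ge\min X$ and $r_G\le\max X$. Put $r_0=0$ and $q_g=S(\tau_{g-1})$, with $q_{G+1}=0$. The *rank profile* $R_X$ is the function equal to $q_g$ on $[r_{g-1},r_g)$ and to $0$ from $r_G$ on.

Serving segments in order of rank has a cost that depends on rank profiles just as the optimum depends on survival functions. The next lemma compares the two costs and is the core of the paper.

**Lemma 4.4.** *Let $X_1,\dots,X_m$ be finitely supported and positive, with $\max X_k\le\eta^2\min X_k$. For all weights $n_k\ge0$,*

$$\Big\|\sum_kn_kR_{X_k}\Big\|^2\le\rho(\eta)\,\Big\|\sum_kn_kS_{X_k}\Big\|^2.$$

*If $m=1$, the inequality holds with $\rho_0(\eta)$.*

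A *pass to $\tau$* takes a set of unfinished jobs in uniformly random order. It runs each one until that job completes or has received $\tau$ processing in total.

**Algorithm Sample-and-Rank.** Let $\omega=\sum_{i,j}\min\{p_i,p_j\}/\max_jp_j$ and $\delta=\omega^{-1/4}\le1$. Round the predictions up to powers of $1+\delta$. Class $k$ consists of the $n_k\ge1$ jobs with rounded prediction $y_k$. Each class has the following operations.

1. *Sampling*, with key $y_kn_k^{-1/4}$. Draw $\lceil\sqrt{n_k}\rceil$ jobs of the class uniformly with replacement, and run them to completion. Let $X_k$ have the empirical distribution of their sizes.
2. *Passes*, created by the sampling. For each segment $g$ of $X_k$, there is a pass of the class to $\tau_g$, with key $\max\{r_g,\,y_kn_k^{-1/4}\}$. The last pass goes to $\infty$ instead.

The algorithm always executes the pending operation of least key. Ties are broken by class, and then by the natural order within the class.

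**Algorithm Lazy RR.** This algorithm gives Theorem 4.3. It runs RR on the *awake* unfinished jobs. A *level* starts at zero and grows at the rate at which each of these jobs is served. If there is no such job, the level jumps to the next wake-up. Job $J_j$ wakes at an independent exponential level of mean $p_j/\eta$. It then runs alone for time $p_j/\eta$, with the level frozen, and joins RR if it is unfinished.

## 5 Constant predictions

This section shows that the other side of the partition is governed by $\rho_0$.

**Theorem 5.1.** *The minimum of $r_A^\infty(\eta)$ over randomized algorithms is $\rho_0(\eta)$. The infimum of the ordinary competitive ratio on instances with constant predictions and error at most $\eta$ is also $\rho_0(\eta)$.*

The lower bound is the construction of Theorem 4.1 with a single value of $a$. The asymptotic upper bound is Sample-and-Rank with a single class. For the ordinary ratio, we avoid sampling by using the minimax theorem. Against an arbitrary, possibly correlated, prior on sizes, the scheduler uses the segments of the survival function $\sqrt{\mathbb E[N(t)^2]}/n$.

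Proposition 3.3 and Theorems 4.1 and 5.1 now answer our question.

**Corollary 5.2.** *For every $\eta>1$, some randomized algorithm has a competitive ratio on constant predictions of error at most $\eta$ that is strictly below $\inf_As_A(\eta)$. Likewise, $\min_Ar_A^\infty(\eta)<\min_As_A^\infty(\eta)$.*

## 6 Discussion

Corollary 5.2 does not say that information harms the scheduler. A constant prediction of bounded error confines all sizes to one interval. Distinct predictions let the adversary use several intervals while keeping the jobs equally attractive. Consequently, hiding all jobs behind one prediction cannot give the tight randomized lower bound at any error.

Our results have two limits. First, for arbitrary predictions we determine the optimum exactly only in the sense of Definition 3.1. For ordinary smoothness we obtain

$$\rho(\eta)\le\inf_As_A(\eta)\le2-\frac{\eta^2-1}{4\eta^6}.$$

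For large $\eta$, this fixes the distance to $2$ up to a factor of $O(\ln^2\eta)$. Second, the convergence in Theorem 4.2 is for each fixed $\eta$, so the theorem gives no guarantee when the error grows with the instance.

## 7 Conclusions

We have determined the optimal asymptotic smoothness of randomized preemptive scheduling on a single machine, and one algorithm attains it at every error. At each error bound, informative predictions are strictly harder than constant ones. It remains open whether $\inf_As_A(\eta)=\rho(\eta)$ for every $\eta$.

## A Proofs for Section 3

*Proof of Proposition 3.3.* Write $\pi_a=\pi_{Z_a}$. If $(\mu-1)a\le1$, then $S_a=\beta(a)$ on $[a,\mu a)$, and the mean is $a+(\mu-1)a\beta(a)=1$. Otherwise $S_a$ is exponential on $[a,\mu a-1]$ and equals $\beta(a)$ on the last unit interval. The mean is then $a+(1-a-\beta(a))+\beta(a)=1$.

In both cases the final flat piece has length at most $1$, so $\pi_a\le S_a$ on it. On the exponential piece $\pi_a=S_a$, and on $[0,a)$ we have $\pi_a(t)=1-t$. Thus $Z_a$ is unit NBUE.

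The map $(u,\mu)\mapsto S_{\mu^{-u}}$ is continuous from $[0,1]\times(1,\infty)$ into $L^2$. It is uniformly continuous on compact sets, so $\rho$ is continuous.

**Part 1.** Integration gives

$$\varphi(a):=\|S_a\|^2=\begin{cases}a+\dfrac{(1-a)^2}{(\mu-1)a},&(\mu-1)a\le1,\\[2mm]\dfrac{1+a^2+\beta(a)^2}2,&(\mu-1)a\ge1.\end{cases}\tag{2}$$

By Cauchy–Schwarz on $[a,\mu a]$, the first expression is a lower bound on $\varphi(a)$ for every $a$. Its minimum is $2/(1+\eta)$, at $a=1/\eta$. This point lies in the first case exactly when $\eta^2-1\le\eta$.

**Part 2.** The function $\varphi$ is differentiable, because both branches have derivative $1+a-1/a$ where they meet. It equals $1$ at both endpoints and is smaller inside. Hence it has an interior minimizer $a$, with $\varphi'(a)=0$. For small $h>0$, we have $S_{a+h}-S_a\ge1-S_a(a)>0$ on $[a,a+h)$. Therefore

$$\Big\|\frac{S_a+S_{a+h}}2\Big\|^2=\frac{\varphi(a)+\varphi(a+h)}2-\frac{\|S_{a+h}-S_a\|^2}4\le\varphi(a)+o(h)-\frac{(1-S_a(a))^2}4h.$$

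This proves $\rho>\rho_0$.

For unit NBUE variables $X$ and $Y$, integrating the derivative of $\pi_X\pi_Y$ gives $\langle S_X,\pi_Y\rangle+\langle S_Y,\pi_X\rangle=1$. Consequently,

$$2\langle S_X,S_Y\rangle=1+\langle S_X,S_Y-\pi_Y\rangle+\langle S_Y,S_X-\pi_X\rangle\ge1.\tag{3}$$

Since $S_a(t)-\pi_a(t)=t$ on $[0,a)$, this yields

$$2\langle S_a,S_b\rangle\ge1+\min\{a,b\}^2.\tag{4}$$

Thus $\rho\le2/(1+\mu^{-2})<2$.

It remains to show $\rho<\eta$ for $\eta\le2$. Let $T=\int S_a\,d\nu$, and let $Q$ be the nonincreasing quantile function of this mixture. Each $Z_a$ has mean $1$ and variance at most $(1-a)(\mu a-1)\le(\eta-1/\eta)^2/4$. The last bound therefore also holds for the variance of the mixture. By Cauchy–Schwarz,

$$\|T\|^2=\int_0^12\sigma Q(\sigma)\,d\sigma=1+\int_0^1(2\sigma-1)(Q(\sigma)-1)\,d\sigma\ge1-\frac{\eta-1/\eta}{2\sqrt3}.$$

The right side exceeds $1/\eta$ whenever $\eta+1<2\sqrt3$, which covers $\eta\le2$.

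**Part 3.** For large $\mu$, take $a=(1+\ln\mu)/(\mu-1)$. Then $\beta(a)\le1/\mu$, and (2) gives

$$2/\rho\le2/\rho_0\le1+(1+o(1))\mu^{-2}\ln^2\mu.$$

Conversely, fix $\varepsilon\in(0,1)$ and put $a_*=(1-\varepsilon)(\ln\mu)/\mu$. Write any mixture as $T=wT_1+(1-w)T_2$, where $T_1$ uses parameters below $a_*$ and $T_2$ uses the others. The function $T_1$ vanishes beyond $\mu a_*$. The exponential distribution is unit NBUE, so (3) gives $\langle T_1,e^{-t}\rangle\ge1/2$. Hence

$$2\|T_1\|^2\ge1+2\|T_1-e^{-t}\|^2\ge1+e^{-2\mu a_*}=1+\mu^{2\varepsilon-2}.$$

By (4), $2\|T_2\|^2\ge1+a_*^2$ and $2\langle T_1,T_2\rangle\ge1$. It follows that

$$2\|T\|^2-1\ge w^2\mu^{2\varepsilon-2}+(1-w)^2a_*^2\ge\frac1{\mu^{2-2\varepsilon}+a_*^{-2}}=(1-o(1))a_*^2.$$

Letting $\varepsilon\to0$ and substituting $\mu=\eta^2$ proves the claim. $\square$

## B Proofs for Section 4

### Proof of Theorem 4.1

Fix $\nu$. Independently for $n$ jobs, draw $a_j$ from $\nu$, set $p_j=\eta a_j$, and draw $p_j^*$ from $Z_{a_j}$. As in Zhao and Zomaya (2026), one extra job ensures membership in $\mathcal I_s$. We give it size $\eta^{-5}$ and prediction $\eta^{-4}$, so that $\eta(I)=\eta$ and $P(I)\ge\eta^3$. Every outcome has $Opt(I)/p^*_{\max}\ge n^2/(2\mu^2)$. By (1),

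$$\mathbb E\,Opt(I)=\binom n2\Big\|\int S_a\,d\nu\Big\|^2+O(n).$$

Consider two of the random jobs, $J_i$ and $J_j$. Condition on the algorithm's coins, all predictions, and all other sizes. Write $a=a_i$ and $b=a_j$. Until one of the two jobs completes, their processing follows a continuous monotone path $(u,v)$ that does not depend on their sizes.

Follow this path until a coordinate reaches the largest possible size of its job. This happens in finite time unless the expected cost is infinite, because the largest sizes have positive probability. At that point $\pi_a(u)\pi_b(v)=0$.

The sum $d(i,j)+d(j,i)$ is the value of $u+v$ at the first of the two completions. By the NBUE property, its expectation is

$$\int S_a(u)S_b(v)\,(du+dv)\ge\int\big(S_a(u)\pi_b(v)\,du+\pi_a(u)S_b(v)\,dv\big)=\pi_a(0)\pi_b(0)=1.$$

Thus $\mathbb EA(I)\ge\binom n2$. Some outcome has a ratio at least the quotient of the two expectations. Let $n\to\infty$ and optimize over $\nu$. $\square$

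### Proof of Lemma 4.4

For an integrable $X\ge0$, let $Q_X$ be its nonincreasing quantile function, extended by zero beyond $1$. Define

$$\Lambda_X(\sigma)=\int_0^\sigma Q_X=\inf_{t\ge0}\{\sigma t+\pi_X(t)\}.$$

We use the following standard facts (see Shaked and Shanthikumar, 2007, Chapter 3, for the convex order).

- We have $\Lambda_{X+Y}\le\Lambda_X+\Lambda_Y$. Equality holds for comonotone variables, that is, nonincreasing functions of one uniform variable.
- If $\mathbb EX=\mathbb EY$ and $\Lambda_X\le\Lambda_Y$ on $[0,1]$, then $\mathbb Ef(X)\ge\mathbb Ef(Y)$ for every concave $f$. We write $X\preceq Y$.
- Let $q\circ Z$ denote a variable that is a copy of $Z$ with probability $q$ and is zero otherwise. Then $\Lambda_{q\circ Z}(\sigma)=q\Lambda_Z(\sigma/q)$.

For $a\in[0,1]$, let $U_a$ have survival function $1$ on $[0,a)$ and $(1-a)e^{a-t}$ afterwards. It has mean $1$. For $\sigma>0$,

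$$L(a,\sigma):=\Lambda_{U_a}(\sigma)=\begin{cases}\sigma\left(1+a+\ln\frac{1-a}\sigma\right),&\sigma\le1-a,\\1-a(1-\sigma)^+,&\sigma\ge1-a.\end{cases}$$

Differentiation gives

$$-\partial_aL(a,\sigma)=\min\Big\{\frac{\sigma a}{1-a},\,(1-\sigma)^+\Big\}.\tag{5}$$

If $V\ge a$ is unit NBUE, then $\pi_V(t)=1-t$ on $[0,a]$, and $\pi_V'\le-\pi_V$ almost everywhere. Thus $\pi_V\le\pi_{U_a}$, which gives

$$\Lambda_V(\sigma)\le L(a,\sigma).\tag{6}$$

The quantile function of $Z_a$ equals $\mu a$ on $(0,\beta(a))$ and agrees with that of $U_a$ on $(\beta(a),1)$. The two means are equal, so

$$\Lambda_{Z_a}(\sigma)=\mu a\sigma\ \text{ for }\sigma\le\beta(a),\qquad\Lambda_{Z_a}(\sigma)=L(a,\sigma)\ \text{ for }\sigma>\beta(a).\tag{7}$$

**Lemma B.1** (Decomposition). *Let $X$ be finitely supported and positive, with $\max X\le\mu\min X$. Put $\Delta_g=r_g-r_{g-1}$. There are $b_1,\dots,b_G\in[1/\mu,1]$ and comonotone variables $Y_g$, distributed as $q_g\circ Z_{b_g}$, such that $X\preceq\sum_g\Delta_gY_g$.*

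*Proof.* Write $S=S_X$, $x_0=\min X$, and $\alpha=x_0/r_1\le1$.

**1. Splitting $X$ into NBUE layers.** For $t\in[\tau_{g-1},\tau_g]$, we have $\int_{\tau_{g-1}}^tS\ge r_g(S(\tau_{g-1})-S(t))$. At support points this is the minimality of $r_g$. Between support points, the left side increases and the right side is constant. Subtracting from the equality at $t=\tau_g$ gives

$$\int_t^{\tau_g}S\le r_g\big(S(t)-S(\tau_g)\big),\qquad\text{with equality at }t=\tau_{g-1}.\tag{8}$$

Let $\ell_g(x)$ be the length of $[0,x]\cap(\tau_{g-1},\tau_g]$. Define $f_g(x)=\sum_{i\ge g}\ell_i(x)/r_i$ and $V_g=f_g(X)$. Then $X=\sum_g\Delta_gV_g$.

For $t\in[\tau_{g-1},\tau_G]$, summing (8) over the segments gives

$$\mathbb E(V_g-f_g(t))^+\le S(t)=\Pr[V_g>f_g(t)],$$

with equality at $t=\tau_{g-1}$. So $V_g$ is positive with probability $q_g$, and it is unit NBUE conditionally on being positive. In particular, $\mathbb EX=\sum_g\Delta_gq_g$. Moreover, $q_1=1$ and $V_1\ge\alpha$. By subadditivity and (6),

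$$\Lambda_X(\sigma)\le r_1L(\alpha,\sigma)+\sum_{g\ge2}\Delta_gq_gL(0,\sigma/q_g).\tag{9}$$

**2. Choosing the new layers.** The function $\beta$ decreases continuously and strictly from $\beta(1/\mu)=1$ to $\beta(1)=0$. Let $\theta$ be its inverse on $[0,1]$, extended by $\theta(\sigma)=1/(\mu\sigma)$ for $\sigma\ge1$. For $\kappa\in[0,1]$, put $a_g=\theta(\kappa/q_g)$.

The sum $\sum_g\Delta_ga_g$ is continuous in $\kappa$. It equals $r_G\ge x_0$ at $\kappa=0$ and $\mathbb EX/\mu\le x_0$ at $\kappa=1$. Choose $\kappa$ so that it equals $x_0$. Since $q_g\le q_1$ and $\Delta_1=r_1$, we then have

$$a_g\le a_1\le\alpha,\qquad r_1(\alpha-a_1)=\sum_{g\ge2}\Delta_ga_g.\tag{10}$$

Set $b_g=a_g$ if $\kappa\le q_g$, and $b_g=1$ otherwise. In both cases,

$$\Lambda_{Y_g}(\sigma)\ge\mu a_g\sigma\ \text{ for }\sigma\le\kappa,\qquad\Lambda_{Y_g}(\sigma)=q_gL(a_g,\sigma/q_g)\ \text{ for }\sigma>\kappa.\tag{11}$$

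In the first case this follows from (7). In the second, $Z_1\equiv1$, so $\Lambda_{Y_g}(\sigma)=\min\{\sigma,q_g\}$, while $\mu a_g=q_g/\kappa$.

Let $Y=\sum_g\Delta_gY_g$. Then $\mathbb EY=\mathbb EX$ and $\Lambda_Y=\sum_g\Delta_g\Lambda_{Y_g}$.

**3. Comparing $X$ and $Y$.** For $\sigma\le\kappa$, (11) gives $\Lambda_Y(\sigma)\ge\mu x_0\sigma\ge\Lambda_X(\sigma)$.

For $\kappa<\sigma\le1$, let $\psi(a)=\min\{\sigma a/(1-a),\,1-\sigma\}$, with $\psi(1)=1-\sigma$. This function is nondecreasing. By (5) and (10), the first layer gains

$$r_1\big(L(a_1,\sigma)-L(\alpha,\sigma)\big)\ge r_1(\alpha-a_1)\psi(a_1)=\sum_{g\ge2}\Delta_ga_g\psi(a_1).$$

A later layer $g$ loses

$$\Delta_gq_g\big(L(0,\sigma/q_g)-L(a_g,\sigma/q_g)\big)=\Delta_g\int_0^{a_g}\min\Big\{\frac{\sigma a}{1-a},(q_g-\sigma)^+\Big\}\,da\le\Delta_ga_g\psi(a_1).$$

The gain covers all the losses. By (11), $\Lambda_Y(\sigma)$ is therefore at least the right side of (9). $\square$

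*Proof of Lemma 4.4.* Apply Lemma B.1 to each $X_k$. For $r\in[r_{g-1},r_g)$, set $Y_k(r)=Y_g$ and $b_k(r)=b_g$. For $r\ge r_G$, set $Y_k(r)=0$ and $b_k(r)=1$. Then $X_k\preceq\int Y_k(r)\,dr$, and $Y_k(r)$ has survival function $R_{X_k}(r)\,S_{b_k(r)}$.

Let primes denote an independent copy of the whole family. The minimum is concave in each argument, so

$$\mathbb E\min\{X_k,X_l'\}\ge\mathbb E\min\Big\{\int Y_k(r)\,dr,\int Y_l'(r)\,dr\Big\}\ge\int\mathbb E\min\{Y_k(r),Y_l'(r)\}\,dr.$$

Multiplying by $n_kn_l$ and summing gives

$$\Big\|\sum_kn_kS_{X_k}\Big\|^2\ge\int\Big\|\sum_kn_kR_{X_k}(r)\,S_{b_k(r)}\Big\|^2dr\ge\frac1{\rho(\eta)}\int\Big(\sum_kn_kR_{X_k}(r)\Big)^2dr.$$

The last step applies Definition 3.2 at each $r$. For $m=1$, the inner sum has one term, so $\rho_0$ may replace $\rho$. $\square$

### Proof of Theorem 4.2

Constants in $O(\cdot)$ depend only on $\eta$. Put $\Gamma=2\eta$. The sizes in class $k$ lie in $[y_k/\Gamma,\Gamma y_k]$, and so do the keys of its passes. Two sizes in one class differ by a factor of at most $\bar\eta^2$, where $\bar\eta=\eta\sqrt{1+\delta}$. Operations are executed in nondecreasing order of key, and we may regard the samples as drawn in advance.

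We charge all error terms to

$$\mathcal E=\sum_{k,l}n_k^{3/4}n_l\,y_{kl},\qquad\text{where }y_{kl}=\min\{y_k,y_l\}.$$

The diagonal terms already give $\sum_jp_j^*=O(\mathcal E)$.

**1. Delay caused by sampling.** Sampling class $k$ takes time at most $2\sqrt{n_k}\,\Gamma y_k$. It delays a job of class $l$ only if $y_kn_k^{-1/4}\le\Gamma y_l$, in which case $y_k\le\Gamma n_k^{1/4}y_{kl}$. The total delay is thus at most $2\Gamma^2\mathcal E$.

**2. Delay caused by passes.** Condition on the samples. Define $\ell_g$ as in Lemma B.1, with the last segment of each class extended to $\infty$. For passes $g$ and $h$, let $\chi(g,h)$ be $1$ if $g$ precedes $h$, $1/2$ if $g=h$, and $0$ otherwise. Let $h(x')$ be the pass of class $l$ whose segment contains $x'$, and put

$$D_{kl}(x,x')=\sum_{g\text{ of class }k}\ell_g(x)\,\chi\big(g,h(x')\big).\tag{12}$$

Take distinct jobs $J_i$ and $J_j$ of classes $k$ and $l$. The expected part of $d(i,j)$ spent in passes is at most $D_{kl}(p_i^*,p_j^*)$. Indeed, equality holds if neither job was sampled, and sampling either one can only reduce this part.

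The function $D_{kl}$ vanishes unless $y_k\le\Gamma^2y_l$. Hence, on the size ranges of the two classes, both $D_{kl}(x,x')$ and $\min\{x,x'\}$ take values in $[0,\Gamma^3y_{kl}]$. Both are nondecreasing in each argument.

**3. Replacing the classes by their samples.** Let $\varepsilon_k$ be the uniform distance between the distribution functions of $X_k$ and of a uniformly chosen size in class $k$. For a sample of size $s$, the Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr[\varepsilon_k>z]\le2e^{-2sz^2}$ (Massart, 1990). Thus $\mathbb E\varepsilon_k=O(n_k^{-1/4})$.

Exchanging these two distributions changes the expectation of a monotone function with values in $[0,B]$ by at most $B\varepsilon_k$. So, for either function of Step 2, the sum over all ordered pairs of jobs differs from the corresponding sum over $(X_k,X_l')$, with weights $n_kn_l$, by at most

$$\Gamma^3\sum_{k,l}n_kn_l(\varepsilon_k+\varepsilon_l)\,y_{kl}.$$

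The expectation of this quantity is $O(\mathcal E)$.

**4. The cost on the samples.** Call class $k$ *large* if $n_k\ge\Gamma^4$. Any other class has $n_k\le\Gamma n_k^{3/4}$, so the pairs involving such classes contribute $O(\mathcal E)$.

In a large class, the key of each pass equals its rank. For a pass $g$ of class $k$, let $F_g=n_k(q_g-q_{g+1})$. The definition of rank gives $n_k\mathbb E\,\ell_g(X_k)=r_gF_g$. With the samples still fixed, and summing over large classes only,

$$\sum_{k,l}n_kn_l\,\mathbb ED_{kl}(X_k,X_l')=\sum_{g,h}r_gF_gF_h\,\chi(g,h)=\frac12\sum_{g,h}F_gF_h\min\{r_g,r_h\}=\frac12\Big\|\sum_kn_kR_{X_k}\Big\|^2.$$

By Lemma 4.4, this is at most $\frac12\rho(\bar\eta)\sum_{k,l}n_kn_l\,\mathbb E\min\{X_k,X_l'\}$. We now apply Step 3 to the minimum and average over the samples. With (1), we obtain

$$\mathbb EA(I)\le\tfrac12\rho(\bar\eta)\|N\|^2+O(\mathcal E)\le\rho(\bar\eta)\,Opt(I)+O(\mathcal E).\tag{13}$$

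**5. Bounding $\mathcal E$.** Let $M(t)=\sum_{k:y_k>t}n_k$ and $H(t)=|\{k:y_k>t\}|$. Applying Hölder's inequality twice,

$$\mathcal E=\int M(t)\sum_{k:y_k>t}n_k^{3/4}\,dt\le\int M^{7/4}H^{1/4}\le\|M\|^{7/4}\|H\|^{1/4}.$$

We have $\|M\|^2\le\Gamma\|N\|^2=O(Opt(I))$. The values $y_k$ are distinct powers of $1+\delta$, so

$$\|H\|^2\le\max_ky_k\sum_{i\ge0}(2i+1)(1+\delta)^{-i}=O(\delta^{-2}p^*_{\max}).$$

Finally, $\omega=\Theta(Opt(I)/p^*_{\max})$ by (1). Hence $\mathcal E/Opt(I)=O(\delta^{-1/4}\omega^{-1/8})=O(\omega^{-1/16})$. As $\omega\to\infty$, we also have $\bar\eta\to\eta$. The theorem follows from (13), the continuity of $\rho$, and Theorem 4.1. $\square$

### Proof of Theorem 4.3

Put $a_j=p_j/\eta$, so that $p_j^*/\mu\le a_j\le p_j^*$. Job $J_j$ wakes at level $W_j=a_j\xi_j$, where the $\xi_j$ are independent exponentials of mean $1$. It completes at level $T_j=W_j+p_j^*-a_j$. By level $t$, its expected processing is

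$$a_j\Pr[W_j\le t]+\mathbb E\big[\min\{T_j,t\}-\min\{W_j,t\}\big]=\mathbb E\min\{T_j,t\},$$

because $\mathbb E\min\{W_j,t\}=a_j\Pr[W_j\le t]$. Levels belonging to different jobs are independent and almost surely distinct. Therefore $\mathbb E\,d(i,j)=\mathbb E\min\{T_i,T_j\}$.

Let $\zeta_j=1+(\xi_j-1)/\mu$. We have $T_j=p_j^*+a_j(\xi_j-1)$ and $p_j^*\zeta_j=p_j^*+(p_j^*/\mu)(\xi_j-1)$. Shrinking mean-zero noise cannot decrease the expectation of a concave function, so

$$\mathbb E\min\{T_i,T_j\}\le\mathbb E\min\{p_i^*\zeta,\,p_j^*\zeta'\},$$

where $\zeta,\zeta'$ are independent copies of $\zeta_1$. Summed over all $i$ and $j$, the right side equals $\|\mathbb EN(\cdot/\zeta)\|^2$. Its diagonal terms are $(1-\frac1{2\mu})p_j^*$. By (1) and Minkowski's inequality,

$$\mathbb EA(I)\le\|\mathbb EN(\cdot/\zeta)\|^2+\frac1{2\mu}\sum_jp_j^*\le\big(\mathbb E\sqrt\zeta\big)^2\|N\|^2+\frac12\sum_jp_j^*.$$

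For $z>-1$, Taylor's theorem gives $\sqrt{1+z}\le1+\frac z2-\frac{z^2}8+\frac{z^3}{16}$. The second and third central moments of $\xi_1$ are $1$ and $2$. Thus $\mathbb E\sqrt\zeta\le c:=1-\frac{\mu-1}{8\mu^3}$. Since $\frac12\le c\le1$, we conclude that $\mathbb EA(I)\le2c\,Opt(I)$. $\square$

## C Proofs for Section 5

*Proof of Theorem 5.1.* **Lower bounds.** Use the construction of Theorem 4.1 with $\nu$ concentrated at a minimizer $a$ of $\|S_a\|^2$. This time, give the extra job size $a$ and prediction $\eta a$. Every outcome has constant predictions and error exactly $\eta$, and it belongs to $\mathcal I_r$. The same calculation gives the lower bound $\rho_0(\eta)$ for both claims.

**Asymptotic upper bound.** An instance in $\mathcal I_r$ with error at most $\eta$ has $P(I)\le\mu$. Replace every prediction by $p_1$, which leaves an error of at most $\eta^3$, and run Sample-and-Rank. There is one class, and its sizes differ by a factor of at most $\mu$. Step 4 of the proof of Theorem 4.2 may therefore use Lemma 4.4 with $m=1$. This gives $\mathbb EA(I)\le(\rho_0(\eta)+o(1))\,Opt(I)$.

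**Ordinary upper bound.** Let the common prediction be $p$, and fix $\varepsilon>0$. Choose a finite grid in $[p/\eta,\eta p]$ such that every size can be rounded up to it within a factor of $1+\varepsilon$.

Consider the following finite game. The adversary picks $n$ sizes on the grid. The scheduler picks an increasing sequence of grid points and makes a pass to each, with the last pass going to $\infty$. The payoff is $\mathbb EA(I)-\rho_0(\eta)\,Opt(I)$.

With $D$ defined as in (12), the scheduler's expected cost is $\sum_jp_j^*+\sum_{i\ne j}D(p_i^*,p_j^*)$. This is nondecreasing in every size. Since $D(x,x)\ge x/2$, it is at most $\frac12\sum_jp_j^*+\sum_{i,j}D(p_i^*,p_j^*)$.

Fix any mixed strategy of the adversary. The function $S(t)=\sqrt{\mathbb E[N(t)^2]}/n$ is the survival function of a variable $X$ on the grid. Let the scheduler use the segments of $X$. Almost surely no size exceeds $\tau_G$, and

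$$\sum_{i,j}D(p_i^*,p_j^*)=\sum_g\frac{N(\tau_{g-1})+N(\tau_g)}2\int_{\tau_{g-1}}^{\tau_g}N.$$

By Cauchy–Schwarz, $\mathbb E[N(s)N(t)]\le n^2S(s)S(t)$. The expectation of this sum is thus at most

$$n^2\sum_g\frac{q_g+q_{g+1}}2\,r_g(q_g-q_{g+1})=\frac{n^2}2\|R_X\|^2\le\frac{\rho_0(\eta)}2\,n^2\|S\|^2=\frac{\rho_0(\eta)}2\,\mathbb E\|N\|^2,$$

where the inequality is Lemma 4.4. By (1) and $\rho_0\ge1$, the expected payoff is nonpositive.

The minimax theorem now gives a mixed strategy of the scheduler with nonpositive payoff on every grid instance. By monotonicity and the choice of the grid, this strategy is $(1+\varepsilon)\rho_0(\eta)$-competitive on all instances with $n$ jobs, constant prediction $p$, and error at most $\eta$. $\square$
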